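# Decentralized Optimization over One Random Link per Round via Pooled Mirrors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TiCoPD algorithm of Liu, Yau and Wai supports general contractive compressors on random graphs by keeping mirror variables on every link. This paper asks how many mirrors are needed and how fast they can converge. When one random pair of the $n$ agents communicates in each round, uncompressed gossip gains a constant factor in accuracy every $\Theta(n)$ rounds, whereas per-link mirrors need $\Omega(n^2)$. We show that the optimal exponent for linear-span methods with a black-box compressor is $3/2$. It is attained, up to a logarithm, by spreading each mirror's error over a pool of about $\sqrt n$ agents. With $s$ stored vectors per agent, the optimal time is $\max\{n^2/s,\,n^{3/2}\}$ up to logarithms. The construction also gives a non-convex stochastic algorithm with linear speedup.

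## I. Introduction

Consider $n\ge2$ agents that cooperate to solve

$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where the smooth, possibly non-convex function $f_i$ is known only to agent $i$. When messages are compressed, the usual route to exact convergence is a *mirror*: a running sum of past messages that tracks the sender's variable, so that only a vanishing difference is compressed.

On a static graph, all neighbors hear the same messages and can share a mirror. This is the basis of CHOCO-SGD [2], which needs three vectors per agent, and of BEER, MoTEF and CED-EF [3]–[5]. On a random graph, neighbors hear different messages. Mirrors can then be avoided for special compressors, such as linear maps shared by both endpoints [6], [7] and modular or lattice quantizers [8], [9]. For general contractive compressors, the closest work is TiCoPD [1], which stores two mirrors per neighbor. Its experiments activate a single edge of a dense graph in each round.

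In that regime an agent stores $\Theta(n)$ mirrors, and each is refreshed once in $\Theta(n^2)$ rounds. Ignoring most links saves memory, but does not refresh the remaining ones any sooner. We are not aware of a result that decides whether either cost is necessary. Lower bounds such as [10], [11] concern a server or a fixed network.

We settle the question, up to logarithms in $n$, with two ingredients: *(A)* a mirror whose error is held jointly by a pool of agents, so that every link inside the pool helps to refresh it, and *(B)* a determinant argument that limits how much such sharing can achieve. Our contributions are:

- We propose the **Po**oled **Mi**rror (PoMi) algorithm. With $O(\sqrt n)$ vectors per agent, it averages with time constant $\tilde O(n^{3/2})$ under any fixed contractive compressor. For (1), it has linear speedup and needs no bound on heterogeneity.
- We prove that every linear-span method has time constant $\Omega(n^{3/2})$, even with unlimited memory and advance knowledge of the link schedule.
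- We prove that memory $s$ forces time constant $\Omega(n^2/(s\log n))$. PoMi matches this trade-off up to logarithms.

**Table I.** One random link per round on the complete graph, with compression quality $\delta\le1/2$.

| Method | Compressor | Vectors per agent | Time constant | $\mathbb E\lVert\nabla f\rVert^2$, exact gradients |
|---|---|---|---|---|
| Gossip [12] | none | $O(1)$ | $\Theta(n)$ | / |
| TiCoPD [1] | contractive | $\Theta(n)$ | $\Omega(n^2/\delta)$ for its mirrors | $O(n^5/(\delta^2T))$ at best |
| **PoMi** | contractive | $O(\sqrt n)$ | $\tilde O(n^{3/2}/\delta^2)$ | $\tilde O(n^{3/2}/(\delta^2T))$ |
| **PoMi** | unbiased | $O(\sqrt n)$ | $\tilde O(n^{3/2}/\delta)$ | $\tilde O(n^{3/2}/(\delta T))$ |
| **Lower bound** | either | unlimited | $\Omega(n^{3/2}/\delta)$ | / |

Several ideas have precedents. Sum-preserving transfers are standard in gossip [13], [14]. Groups of size $\sqrt n$ appear in quorum systems [15] and in two-hop packet relaying [16]. Linear feedback codes are known to be inefficient for sending a common message over a Gaussian broadcast channel [17]. Our lower bound exhibits a related obstruction in networks with arbitrary relaying.

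Section II states the model, Section III develops PoMi, and Section IV analyzes it. Section V gives the lower bounds.

*Notations.* We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides powers of $\log(n/\delta)$.

## II. Problem Statement

In round $t$, an ordered pair of distinct agents is drawn uniformly and independently of the past. The sender chooses $u_t\in\mathbb R^d$, and both agents learn $q_t=Q(u_t)$. Allowing a message in each direction changes our bounds only by constants.

**Assumption II.1.** The map $Q$ uses fresh randomness at each call, and for some $\delta\in(0,1]$,

$$\mathbb E\|u-Q(u)\|^2\le(1-\delta)\|u\|^2\qquad\text{for all }u.\tag{2}$$

Up to reparametrization, this is [1, Assumption III.1] without the additive noise term. We call $Q$ *unbiased* (up to scale) if also $\mathbb EQ(u)=\delta u$. Examples are random sparsification and the quantizer in [1]. Another is a fixed-power noisy analog link whose output is known to the sender, with $\|u\|$ supplied as side information.

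A *span method* is one in which every message and output of an agent lies in the span of its own data and of the $q_t$ it has sent or received. The coefficients are unrestricted. The method has *memory $s$* if each agent retains at most $s$ vectors between rounds, besides its data, and can use earlier messages only through those vectors.

Every transmission passes through $Q$, as in [1]. Thus the model excludes forwarding a received message without new distortion, and it excludes decoders tailored to a particular quantizer.

*Averaging* is the case $f_i(x)=\frac12\|x-z_i\|^2$, where the data are the inputs $z_i$ and the solution is $\bar z=\frac1n\sum_iz_i$. A method has *time constant* $\tau$ for a class of compressors if

$$\mathbb E\sum_i\|x_i^T-\bar z\|^2\le Ce^{-T/\tau}\sum_i\|z_i\|^2\qquad\text{for all }T,$$

where $C$ is independent of $d$, the inputs, and the compressor in the class.

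### A. Per-link Mirrors

TiCoPD is a span method. Each of its mirrors is a combination of the messages on one link. By (6) below, such a mirror cannot approach $\bar z$ with time constant $o(n^2/\delta)$ when $\delta\le1/2$.

The guarantee in [1] is weaker than this limit. In our setting, its graph parameters are $\rho_{\min}=\rho_{\max}=2/(n-1)$, $\tilde\rho_{\max}=n$ and $\sigma_A^2=\Theta(1)$. Hence [1, Theorem IV.5] requires a step size $O(\delta^2/n^5)$.

## III. Pooled Mirror (PoMi) Algorithm

We first build one fast mirror, then fit about $2n$ of them into the network, and finally use them for optimization.

**Step 1. A Pooled Mirror.** A pooled mirror has a *pool* $\mathcal P$ of $g\ge2$ agents and an *owner* $o\in\mathcal P$. Its *target* is a sum of vectors held by some members, called sources. The owner stores the mirror $\hat x$, and each member stores a *share* $r_i$.

A source *announces* by adding to its share the change in its vector since its last announcement. All operations preserve

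$$\hat x+\sum_{i\in\mathcal P}r_i=\text{the target as last announced}.\tag{3}$$

Suppose that in each round at most one ordered pair in $\mathcal P$ is served, each with probability $\pi$. Fix $o'\in\mathcal P\setminus\{o\}$ and set

$$\eta=\frac{\pi g\delta}{4},\qquad(\beta,\theta)=\begin{cases}(1/\delta,\ 1/2)&\text{for unbiased }Q,\\(2/9,\ 2\delta/9)&\text{otherwise.}\end{cases}$$

An *epoch* lasts $N$ rounds. The owner begins it with an auxiliary vector $v=0$.

- *Transfer.* When $(i,j)$ is served, $i$ sends $q=Q(r_i)$. Then $r_i\leftarrow r_i-q/4$ and $r_j\leftarrow r_j+q/4$.
- *Listening.* In every round, $v\leftarrow(1-\eta)v$. If the served pair ends at $o$ or equals $(o,o')$, the owner then adds $\delta q/4$ to $v$.
- *Withdrawal.* At the end of the epoch, $\hat x\leftarrow\hat x+\beta gv$ and $r_o\leftarrow r_o-\beta gv$.

Transfers spread the mirror's error over the pool, and $\beta v$ estimates the average share. The owner withdraws $g$ times this estimate. The resulting overdraft stays in its share and is spread during the next epoch.

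**Step 2. Packing the Pools.** Identify the agents with $\mathbb Z_n$, and fix an integer $1\le k\le\max\{1,\sqrt n/4\}$. Choose $S\subset\mathbb Z_n$ of size $k$, containing $0$, whose nonzero differences are all distinct. For $k>1$, take a subset of the Erdős–Turán set $\{2pa+(a^2\bmod p):0\le a<p\}$, where $p$ is a prime in $(\sqrt n/4,\sqrt n/2]$ [18].

Arrange the agents in a binary tree with root $1$ and depth at most $\log_2n$. Agent $j$ owns up to two mirrors:

- The mirror $\hat y_j$ has target $\sum_{i\text{ child of }j}y_i$, where $y_i:=z_i/n+\hat y_i$. At a leaf, $\hat y_j=0$.
- For $j\ne1$, the mirror $x_j$ has target $x_{\mathrm{parent}(j)}$. At the root, $x_1:=y_1$.

Both use the pool

$$\mathcal P_j=(j+S)\cup\{\text{tree neighbors of }j\}.$$

A pair of agents lies in at most one translate of $S$, hence in at most seven pools, which carry at most 14 mirrors. The sender draws a uniform label in $\{1,\dots,14\}$ and serves the corresponding mirror, if there is one. Thus $\pi=1/(14n(n-1))$.

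Each agent belongs to at most $k+3$ pools. It stores at most $2k+14$ vectors in total.

**Step 3. PoMi Algorithm.** Put

$$N=\left\lceil\frac{4}{\pi k\delta}\log\frac{16(k+3)}{\theta}\right\rceil.$$

A *period* consists of $\lceil3/\theta\rceil$ epochs, run concurrently for all mirrors, followed by an announcement from every source. Its length is

$$\tau_0=O\!\left(\frac{n^2\log(2k/\theta)}{k\,\theta\,\delta}\right).\tag{4}$$

For averaging, the agents announce their inputs and run periods. For (1), each input is the minimizer of a local quadratic majorizer, as in [19].

**Algorithm 1 (PoMi).** Initialize all vectors to zero. For $\ell=0,1,\dots$:

1. Let $x_i^\ell$ be the current value of $x_i$. Agent $i$ averages $b$ stochastic gradients at $x_i^\ell$, one per round, to obtain $\tilde\nabla_i^\ell$.
2. Agent $i$ changes its input to $z_i^{\ell+1}=x_i^\ell-\tilde\nabla_i^\ell/L$ and announces.
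3. The network runs $p_0=O(\log n)$ periods, where $p_0$ is the least integer with $3n^8(3/4)^{p_0}\le1/(20\sqrt n)$.

**Remark III.1.** In TiCoPD, the sender knows the mirror's error but must wait for one particular link to correct it. In PoMi, no single agent knows the error, but each pool member can act on it through $g-1$ links. There are about $n$ pools with about $g^2$ links each, so their demands fit into the network up to $g\approx\sqrt n$.

## IV. Convergence Analysis

We use the assumptions of [1] on the objective.

**Assumption IV.1.** Each $f_i$ is $L$-smooth and satisfies $f_i\ge f^\star$. Write $\Delta=f(0)-f^\star>0$.

**Assumption IV.2.** Stochastic gradients are unbiased and use independent samples, with variance at most $\sigma_i^2$ at agent $i$. Write $\bar\sigma^2=\frac1n\sum_i\sigma_i^2$.

**Theorem IV.3.** *Under Assumption II.1, PoMi averages with time constant at most $2\tau_0$.*

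*Suppose also that Assumptions IV.1 and IV.2 hold. Given $T$ rounds, take $b=\max\{p_0\tau_0,\lceil\bar\sigma\sqrt{T/(nL\Delta)}\rceil\}$, and let $\mathsf R$ be uniform on $\{0,\dots,\lfloor T/(2b)\rfloor\}$. Then every agent $i$ satisfies*

$$\mathbb E\|\nabla f(x_i^{\mathsf R})\|^2+L^2\,\mathbb E\|x_i^{\mathsf R}-\bar x^{\mathsf R}\|^2=O\!\left(\bar\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{L\Delta\,\tau_0\log n}{T}\right),$$

*where $\bar x^\ell=\frac1n\sum_jx_j^\ell$.*

With $k\asymp\sqrt n$, equation (4) gives $\tau_0=O(n^{3/2}\log n/\delta)$ for unbiased compressors. For general contractive compressors, such as greedy sparsification, it gives $\tau_0=O(n^{3/2}\log(n/\delta)/\delta^2)$.

### A. Proof of Theorem IV.3

For the shares of one mirror, define the norm

$$|r|^2=\Big\|\sum_ir_i\Big\|^2+\frac{\theta^2}{10}\sum_i\|r_i\|^2.$$

**Lemma IV.4.** *If an epoch takes $r$ to $r'$, then $\mathbb E|r'|^2\le(1-\theta/2)|r|^2$, conditionally on the past.*

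See Appendix A for the proof. Let $\mathcal E$ be the sum of $(\mathbb E|r|^2)^{1/2}$ over all mirrors, evaluated just after announcements.

**Lemma IV.5.** *(a) For every $i$, $\|x_i-\bar z\|_{L^2}\le\mathcal E$. (b) With fixed inputs, $p$ periods multiply $\mathcal E$ by at most $n^8(3/4)^p$. (c) Changing the inputs from $z$ to $z'$ raises $\mathcal E$ by at most $\frac3n\sum_i\|z_i'-z_i\|_{L^2}$.*

See Appendix B for the proof. Taking outputs at the last period boundary proves the averaging claim, since $2\log(4/3)>1/2$.

For optimization, let $\epsilon_\ell$ be the value of $\mathcal E$ at the start of step $\ell$, and let $\gamma_\ell=\|\nabla f(\bar z^\ell)\|_{L^2}$. With $K=\lfloor T/(2b)\rfloor+1$, set $\mathsf E^2=\sum_{\ell<K}\epsilon_\ell^2$ and $\mathsf G^2=\sum_{\ell<K}\gamma_\ell^2$.

**Lemma IV.6.** *It holds that*

$$\mathsf G^2\le2L\Delta+4L^2\mathsf E^2+\frac{K\bar\sigma^2}{nb},\qquad4L^2\mathsf E^2\le\frac{\mathsf G^2}{2}+L\Delta+\frac{2K\bar\sigma^2}{nb}.$$

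See Appendix C for the proof. These inequalities give $\mathsf G^2+L^2\mathsf E^2=O(L\Delta+K\bar\sigma^2/(nb))$. By Lemma IV.5(a), the left side in the theorem is at most $(2\mathsf G^2+6L^2\mathsf E^2)/K$. Each step takes at most $2b$ rounds, and $K\ge T/(2b)$. Substituting $b$ completes the proof. ∎

## V. Lower Bounds

Fix $\delta\in(0,1)$ and put $\kappa=\log\frac1{1-\delta}$. Consider the compressor

$$Q(u)=\delta u+\sqrt{\delta(1-\delta)}\,\|u\|\,\omega,\tag{5}$$

where $\omega$ is a uniformly random signed coordinate vector. It is unbiased and satisfies (2).

Let $z_1=n\omega_0$ for a coordinate vector $\omega_0$, and let all other inputs be zero, so that $\bar z=\omega_0$. If $d\ge2T(T+1)$, then with probability at least $3/4$ the vectors $\omega_0,\dots,\omega_T$ are orthonormal. The next theorem is deterministic on this event.

**Theorem V.1.** *Run any span method on any schedule of $T$ rounds, and suppose that $\sum_i\|x_i^T-\bar z\|^2\le\varepsilon$, where $\varepsilon>0$.*

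*(a) If no link is used more than $m$ times, then*

$$\log\frac1\varepsilon\le35\,\kappa\sqrt{\frac{mT}{n}}+O\big(\log(T+2)\log(\kappa T+2)\big).$$

*(b) Suppose the method has memory $s$. Divide the rounds into $\lceil T/w\rceil$ consecutive windows of length at most $w$. If no link is used more than $m'$ times in one window, then*

$$\log\frac1\varepsilon\le4\kappa(s+1)\,m'\lceil T/w\rceil\log n+\kappa w+O\big(n\log(T+2)\big).$$

For our random schedule, let $T\to\infty$ with $w=\lceil\sqrt T\rceil$. Hoeffding's inequality and a union bound give $m=O(T/n^2)$ and $m'=O(w/n^2)$ with probability tending to one. All additive terms are $o(T)$, and $\kappa\le2\delta$ for $\delta\le1/2$. Combining this with Theorem IV.3 gives our main conclusion.

**Corollary V.2.** *Let $s\ge16$ and $\delta\le1/2$. The best time constant $\tau^*$ of span methods with memory $s$, for unbiased compressors, satisfies*

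$$\frac c\delta\max\left\{n^{3/2},\frac{n^2}{s\log n}\right\}\ \le\ \tau^*\ \le\ \frac{C\log n}{\delta}\max\left\{n^{3/2},\frac{n^2}{s}\right\}$$

*for absolute constants $c,C>0$. For all contractive compressors, the same bounds hold with upper prefactor $C\log(n/\delta)/\delta^2$.*

**Remark V.3.** On any graph with edge set $E$ and uniformly drawn edges, part (a) gives time constant $\Omega(\sqrt{n|E|}/\kappa)$. The $n^{3/2}$ barrier therefore also applies to the dense Erdős–Rényi graphs used in [1].

### A. Proof of Theorem V.1

Discard rounds with $u_t=0$. Since $u_t\in\operatorname{span}(\omega_0,\dots,\omega_{t-1})$, the normalized messages are

$$\hat q_t=\frac{q_t}{\|q_t\|}=\sqrt\delta\,\frac{u_t}{\|u_t\|}+\sqrt{1-\delta}\,\omega_t.$$

Set $\hat q_0=\omega_0$. For a set $F$ of rounds, let $\Sigma_F$ be the Gram matrix of $\{\hat q_t:t\in F\cup\{0\}\}$. Its diagonal entries are one. Gram–Schmidt in time order gives

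$$\det\Sigma_F\ge e^{-\kappa|F|},\quad\text{hence}\quad\operatorname{dist}\big(\omega_0,\operatorname{span}\{q_t:t\in F\}\big)^2\ge e^{-\kappa|F|}.\tag{6}$$

Write $t\sim l$ if agent $l$ takes part in round $t$. The first lemma shows that any accurate method obeys an approximate conservation law resembling (3).

**Lemma V.4.** *There are vectors $a_t,c_l\in\mathbb R^n$, with $c_l=e_l$ for $l\ne1$, such that each matrix*

$$Y_l=c_l\hat q_0^\top+\sum_{t\sim l}\pm\,a_t\hat q_t^\top$$

*has Frobenius norm at most $2\sqrt\varepsilon$. The sign is positive at the sender and negative at the receiver.*

See Appendix D for the proof. Define

$$G_l=c_lc_l^\top+\sum_{t\sim l}a_ta_t^\top,\qquad V(G\mid B)=\log\frac{\det(B+G)}{\det B},\qquad\Lambda=(T+2)^3.$$

The function $V$ increases in $G$, decreases in $B$, and obeys the chain rule

$$V(G+G'\mid B)=V(G\mid B)+V(G'\mid B+G).$$

Call round $t$ *heavy for $B$* if $a_t^\top B^{-1}a_t>1$, and *light* otherwise.

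**Lemma V.5.** *For every $B\succeq\varepsilon I$ and every agent $l$,*

$$V(G_l\mid\Lambda B)\le1+\kappa\cdot\#\{t\sim l:\ t\text{ is heavy for }B\}.$$

See Appendix E for the proof. We prove part (a) by removing agents one at a time while enlarging a matrix $B$.

Let $\mathcal U$ be the set of remaining agents. Obtain $G_l^{\mathcal U}$ from $G_l$ by deleting rounds with an endpoint outside $\mathcal U$, and put

$$v_l=V(G_l^{\mathcal U}\mid B),\qquad\Phi=\sum_{l\in\mathcal U}v_l.$$

Initially all agents remain and $B=\Lambda\varepsilon I$. By Lemma V.5, the initial potential is $\Phi_0\le2\kappa T+n$.

*Removing an agent.* To remove $l$, add $G_l^{\mathcal U}$ to $B$ and delete $l$ from $\mathcal U$. This raises $\log\det B$ by $v_l$. All rounds involving $l$ are light from then on, because $B$ only grows.

Let $G_{lj}$ be the sum of $a_ta_t^\top$ over rounds between $l$ and $j$. For each other remaining agent $j$,

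$$V(G_j^{\mathcal U}\mid B)\ge V(G_{lj}\mid B)+V\big(G_j^{\mathcal U\setminus l}\mid B+G_l^{\mathcal U}\big).$$

Thus the removal lowers $\Phi$ by at least

$$v_l+\sum_{j\in\mathcal U\setminus l}V(G_{lj}\mid B).\tag{7}$$

*A stage.* Suppose the current potential $\Phi^*$ exceeds $8n$, and set $h=\sqrt{8\kappa m\Phi^*/n}$. Call $l\in\mathcal U$ *rich* if at least $v_l/(8\kappa)$ of its rounds are heavy for $e^hB$.

Those rounds involve at least $v_l/(8\kappa m)$ distinct remaining agents $j$, each with $V(G_{lj}\mid B)>h$. By (7), removing a rich agent lowers $\Phi$ by at least $hv_l/(8\kappa m)$. Remove rich agents until there are none. This raises $\log\det B$ by at most $8\kappa m\Phi^*/h=nh$.

Now multiply $B$ by $\Lambda e^h$, which raises $\log\det B$ by $n(h+\log\Lambda)$. Since no agent was rich, Lemma V.5 bounds the new potential by $\Phi^*/8+n\le\Phi^*/4$.

*Summing the stages.* Repeat until $\Phi\le8n$. There are $J=O(\log(\kappa T+2))$ stages, and $h$ at least halves each time. If any stage occurs, then $\Phi_0>8n$, so $\Phi_0\le16\kappa T/7$. The first value of $h$ is therefore at most $h_0:=4.3\,\kappa\sqrt{mT/n}$.

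Finally, remove all remaining agents. By (7), this raises $\log\det B$ by at most $8n$. At the end, $B\succeq\varepsilon I+\sum_{l\ne1}e_le_l^\top$, so $\det B\ge\varepsilon$. Comparing with the initial determinant $(\Lambda\varepsilon)^n$ gives

$$(n-1)\log\frac1\varepsilon\le4nh_0+n(J+1)\log\Lambda+8n.$$

Since $n/(n-1)\le2$, part (a) follows. Part (b) is proved in Appendix F. ∎

## VI. Conclusion

For span methods with one random link per round, a black-box compressor changes the optimal time constant from order $n$ to order $n^{3/2}$, up to a logarithm. Pooled mirrors attain this with $O(\sqrt n)$ vectors per agent, improving on per-link mirrors in both speed and memory. That much memory is also necessary, up to logarithms.

The logarithmic gaps remain open, as does a factor $1/\delta$ for biased compressors. Our lower bounds concern the exponential rate on quadratics, and do not establish optimality of the non-convex $1/T$ term. The upper bound is proved for the complete graph. We have not optimized its constants or tested it numerically.

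## Appendix A. Proof of Lemma IV.4

The mean share $\bar r$ is constant until the withdrawal. At round $t$ of the epoch, define

$$U_t=\frac1g\sum_i\|r_i\|^2,\qquad\bar q_t=\frac1g\sum_i\mathbb E_tQ(r_i),\qquad M_t=\frac1g\sum_i\mathbb E_t\|Q(r_i)\|^2,$$

where $\mathbb E_t$ conditions on the past.

A transfer from $i$ to $j$ changes $gU_t$ by $\frac12\langle r_j-r_i,q\rangle+\frac18\|q\|^2$. The law of $q$ does not depend on $j$. Moreover, (2) says that

$$2\langle r_i,\mathbb E_tQ(r_i)\rangle\ge\mathbb E_t\|Q(r_i)\|^2+\delta\|r_i\|^2.$$

Summing over ordered pairs gives

$$\mathbb E_tU_{t+1}\le(1-\eta)U_t+\frac\eta\delta\Big(2\langle\bar r,\bar q_t\rangle-\frac12M_t\Big).$$

The owner listens to exactly one pair for each sender. The term added to $v$ therefore has conditional mean $\eta\bar q_t$ and conditional second moment $\delta\eta M_t/4$.

Put $\mu_t=\eta(1-\eta)^{N-1-t}$, $M=\sum_{t<N}\mu_t\mathbb EM_t$, and $\phi=(1-\eta)^N\le\theta/(16g)$. Then $v=\sum_t\mu_t\bar q_t+Z$, where $Z$ is a sum of martingale differences with $\mathbb E\|Z\|^2\le\delta M/4$. Unrolling the recursion gives

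$$2\langle\bar r,\mathbb Ev\rangle-\frac M2\ge\delta(\mathbb EU_N-\phi U_0).\tag{8}$$

In general, Jensen's and Minkowski's inequalities give $\mathbb E\|v\|^2\le9M/4$. In the unbiased case, $\sum_t\mu_t\bar q_t=\delta(1-\phi)\bar r$, so $\mathbb E\|v\|^2\le\delta\langle\bar r,\mathbb Ev\rangle+\delta M/4$. With the corresponding choice of $(\beta,\theta)$, both cases yield

$$\mathbb E\|\bar r-\beta v\|^2\le\|\bar r\|^2-\frac\theta\delta\Big(2\langle\bar r,\mathbb Ev\rangle-\frac M2\Big)\le\|\bar r\|^2-\theta\,\mathbb EU_N+\theta\phi U_0,\tag{9}$$

where the last step is (8).

Let $D=\sum_ir_i$ and $R=\sum_i\|r_i\|^2$ at the start of the epoch, and let primes denote values after the withdrawal. Since $D'=g(\bar r-\beta v)$ and $U_N\ge\|\bar r\|^2$, inequality (9) implies

$$\mathbb E\|D'\|^2\le(1-\theta)\|D\|^2+\theta\phi gR,\qquad g\,\mathbb EU_N\le\frac{\|D\|^2}{\theta g}+\phi R.$$

The withdrawn vector is $D-D'$, so $R'\le2gU_N+4\|D\|^2+4\|D'\|^2$. Using $g\ge2$ and $\theta\le1/2$, we obtain $\mathbb ER'\le5\|D\|^2/\theta+3\phi gR$. Therefore

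$$\mathbb E|r'|^2\le\Big(1-\frac\theta2\Big)\|D\|^2+\frac{1.15}{16}\theta^2R\le\Big(1-\frac\theta2\Big)|r|^2.\qquad∎$$

## Appendix B. Proof of Lemma IV.5

(a) By (3), the shares of all the $\hat y$-mirrors sum to $\bar z-x_1$. The shares of the $x$-mirrors on the path from the root to $i$ sum to $x_1-x_i$. Apply the triangle inequality.

(c) Adding $u$ to one share raises $|r|$ by at most $\frac43\|u\|$. Each $z_i/n$ enters at most two targets directly.

(b) Let $\epsilon_c=(\mathbb E|r|^2)^{1/2}$ for mirror $c$. By Lemma IV.4, the epochs of a period at least halve $\epsilon_c$. The mirror therefore moves by at most $\frac32\epsilon_c$ in $L^2$.

Say that $c'$ *feeds* $c$ if its value enters the target of $c$. After the announcements,

$$\epsilon_c^+\le\frac12\epsilon_c+2\sum_{c'\text{ feeds }c}\epsilon_{c'}.$$

The feeding relation is acyclic, and each mirror feeds at most two others. The longest chain starting at $c$ has length $h(c)\le2\log_2n$. Hence each period multiplies $\sum_c16^{h(c)}\epsilon_c$ by at most $\frac12+\frac4{16}=\frac34$. All weights lie in $[1,n^8]$. ∎

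## Appendix C. Proof of Lemma IV.6

The map $x\mapsto x-\nabla f_i(x)/L$ is 2-Lipschitz. By Lemma IV.5(a),

$$\bar z^{\ell+1}=\bar z^\ell-\frac1L\big(\nabla f(\bar z^\ell)+\xi^\ell+\nu^\ell\big),\qquad\|\xi^\ell\|_{L^2}\le2L\epsilon_\ell.$$

Here $\xi^\ell$ is determined before sampling, and $\nu^\ell$ is conditionally centered with variance at most $\bar\sigma^2/(nb)$. Smoothness gives

$$2L\,\mathbb E\big[f(\bar z^{\ell+1})-f(\bar z^\ell)\big]\le-\gamma_\ell^2+4L^2\epsilon_\ell^2+\frac{\bar\sigma^2}{nb}.$$

Summing over $\ell<K$ proves the first inequality.

For $\ell\ge1$, the same Lipschitz bound gives

$$\begin{aligned}\frac1n\sum_i\|z_i^{\ell+1}-z_i^\ell\|_{L^2}&\le2\big(\epsilon_\ell+\epsilon_{\ell-1}+\|\bar z^\ell-\bar z^{\ell-1}\|_{L^2}\big)+\frac{2\bar\sigma}{L\sqrt b}\\&\le2\epsilon_\ell+6\epsilon_{\ell-1}+\frac{2\gamma_{\ell-1}}L+\frac{4\bar\sigma}{L\sqrt b}.\end{aligned}$$

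Assumption IV.1 implies $\frac1n\sum_i\|\nabla f_i(0)\|^2\le2L\Delta$. Thus the last bound also holds for $\ell=0$, with $\epsilon_{-1}=\epsilon_0=0$ and $\gamma_{-1}=\sqrt{L\Delta/2}$.

With $\rho=1/(20\sqrt n)$, Lemma IV.5(b) and (c) now give

$$\epsilon_{\ell+1}\le\rho\Big(3\epsilon_\ell+6\epsilon_{\ell-1}+\frac{2\gamma_{\ell-1}}L+\frac{4\bar\sigma}{L\sqrt b}\Big).$$

Taking Euclidean norms over $\ell$ and rearranging,

$$L\mathsf E\le\frac1{11\sqrt n}\Big(2\mathsf G+\sqrt{2L\Delta}+4\bar\sigma\sqrt{K/b}\Big).$$

Squaring proves the second inequality. ∎

## Appendix D. Proof of Lemma V.4

Let $X=\sum_le_l(x_l^T-\omega_0)^\top$, so that $\|X\|_F^2\le\varepsilon$. Let $\Pi_l$ project onto the span of the $\omega_t$ for rounds sent by $l$, including $\omega_0$ when $l=1$. Define

$$Y_l=X\Pi_l-e_l(x_l^T-\omega_0)^\top.$$

Then $\|Y_l\|_F\le2\sqrt\varepsilon$ and $\sum_lY_l=0$.

By (5), $\omega_t\in\operatorname{span}(q_t,u_t)$, which is available to the sender. Hence the rows of $Y_l$ lie in the span of $\hat q_0$ and the $\hat q_t$ with $t\sim l$.

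All the $\hat q_t$ are linearly independent. Since $\sum_lY_l=0$, the coefficients of $\hat q_t$ at its two endpoints are opposite. For $l\ne1$, both $x_l^T$ and the rows of $X\Pi_l$ lie in the span of $l$'s messages alone. The coefficient of $\hat q_0$ is therefore $e_l$. ∎

## Appendix E. Proof of Lemma V.5

Let $F$ be the set of heavy rounds of $l$. Let $A$ have columns $B^{-1/2}c_l$ and $\pm B^{-1/2}a_t$ for $t\in F$.

The matrix $B^{-1/2}Y_l$ has operator norm at most $2$, and each light round contributes a term of norm at most $1$. Hence $\|A\Sigma_F^{1/2}\|\le T+2$, that is, $A^\top A\preceq(T+2)^2\Sigma_F^{-1}$. By Hadamard's inequality and (6),

$$\det\Big(I+\frac{A^\top A}{\Lambda}\Big)\le\frac{\det\big(\Sigma_F+I/(T+2)\big)}{\det\Sigma_F}\le\Big(1+\frac1{T+2}\Big)^{T+1}e^{\kappa|F|}.$$

The light rounds add at most $T/\Lambda$ to the log-determinant. Finally, $\frac{T+1}{T+2}+\frac T\Lambda\le1$. ∎

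## Appendix F. Proof of Theorem V.1(b)

Put $\varepsilon'=e^{\kappa w+1}\varepsilon$. Fix an agent $l$ and a window $W$.

*Approximate rank.* Write $Y_l=Y'+Y''$, where $Y'$ is the part of $X\Pi_l$ along the $\omega_t$ up to the end of $W$. The rows of $Y''$ lie in the span of $\omega_0$, the later messages, and the $s$ vectors that $l$ stores at the end of $W$. Its coefficients of $\hat q_t$, $t\in W$, therefore lie in a subspace of $\mathbb R^n$ of dimension at most $s$.

Let $a_t'$ be the corresponding coefficients of $Y'$. Project the rows of $Y'$ onto $\operatorname{span}\{\omega_t:t\in W\}$, which removes all earlier messages. The projected $\hat q_t$, $t\in W$, have a Gram matrix with diagonal at most $1$ and determinant at least $e^{-\kappa w}$. By the AM–GM inequality, its least eigenvalue is at least $e^{-\kappa w-1}$. Thus $\sum_{t\in W}\|a_t'\|^2\le\varepsilon'$.

Let $H_j$ be the sum of $a_ta_t^\top$ over rounds of $W$ between $l$ and $j$. For a set $P$ of other agents, let $H_P=\sum_{j\in P}H_j$. The eigenvalues of $H_P$ beyond the $s$ largest sum to at most $\varepsilon'$. Consequently,

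$$\sum_{j\in P}\operatorname{tr}\big(H_j(\varepsilon'I+H_P)^{-1}\big)\le s+1.$$

Call $j$ *essential in $P$* if $H_j\not\preceq\varepsilon'I+H_{P\setminus j}$. Its trace term then exceeds $1/2$, so $P$ has at most $2(s+1)$ essential members.

*Random order.* We use a leave-one-out sampling argument in the style of [20], [21]. Order the agents uniformly at random. Let $P_l$ be the set of predecessors of $l$, and put $B_l=\varepsilon'I+\sum_{j\in P_l}G_{lj}$.

If a round of $W$ between $l$ and $j$ is heavy for $B_l$, then $j\notin P_l$ and $j$ is essential in $P_l\cup\{j\}$. Given $|P_l|=a$, a uniformly chosen successor is essential with probability at most $2(s+1)/(a+1)$, by symmetry. The expected number of such $j$ is therefore at most

$$\frac1n\sum_{a=0}^{n-1}(n-1-a)\frac{2(s+1)}{a+1}\le2(s+1)\log n.$$

Summing over windows, the expected number of rounds of $l$ that are heavy for $B_l$ is at most $2(s+1)m'\lceil T/w\rceil\log n$.

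For every order, the chain rule gives

$$(n-1)\log\frac1{\varepsilon'}\le V\Big(\sum_lG_l\ \Big|\ \varepsilon'I\Big)\le\sum_lV(G_l\mid B_l)\le\sum_l\big(V(G_l\mid\Lambda B_l)+n\log\Lambda\big).$$

Apply Lemma V.5, average over the order, and divide by $n-1$. ∎
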